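\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Near-Optimal Extended Adaptive Observer of Finite Order for a Class of Noisy Linear Systems with Overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive observer is constructed for single-input single-output linear systems that depend nonlinearly on unknown parameters and are affected by a disturbance from a known exosystem and by process and measurement noise. The parameters lie in a known compact set and enter continuously, the extended system is observable, and the process noise channel reaches every imaginary-axis mode of the plant. The noise level, defined as the largest $L^2$ norm over unit time intervals, is unknown. For any $\varepsilon>0$, at every time and for every input, the estimates explain the whole past with at most $1+\varepsilon$ times the least possible noise level, up to a state offset of $\varepsilon$ times that level. The order of the observer is polynomial in $1/\varepsilon$ and does not grow with time; its output is defined by a static global minimization. For identifiable parameters and finite excitation, the physical state, disturbance and parameters are recovered exactly in finite time when noise is absent. Under a mild regularity condition on the observer, $\varepsilon=0$ is shown to be unattainable in general with finite order.
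\end{abstract}

\section{Introduction}

Joint estimation of the state and parameters of a linear plant goes back to \emph{Carroll} and \emph{Lindorff} \cite{CL}. \emph{Kreisselmeier} \cite{Kr} reduced it to a linear regression by filtering the input and output. These designs work in canonical coordinates. \emph{Glushchenko} and \emph{Lastochkin} \cite{GL} recover the physical state instead, together with a disturbance generated by a known exosystem. Their Theorem~1 gives exponential convergence under finite excitation, provided that the physical parameters can be computed from the canonical ones by maps of a special form. It assumes noise-free signals, and its regression neglects a decaying transient. The same authors later obtained an algebraic version \cite{GL2} and treated uncertain exosystems \cite{GL3}.

Several kinds of guarantee are available when noise is present. Independence between the perturbation and part of a persistently exciting regressor is exploited in \cite{GL4}. \emph{Saoud}, \emph{Johnson} and \emph{Sanfelice} \cite{SJS} give robust finite-time parameter estimators without persistent excitation. \emph{Meijer et al.} \cite{Me} run a bank of observers on a sampled parameter set. \emph{Schiller} and \emph{M\"uller} \cite{SM} bound the error of a moving horizon estimator whether or not the parameters are excited. These results bound the error of a particular scheme. They do not compare it with the best accuracy that the same measurements allow.

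Such a comparison is classical in set-membership estimation, where any estimate consistent with the data is optimal within a factor of two; see \emph{Milanese} and \emph{Vicino} \cite{MV}. A consistent estimate can be found by optimizing over the entire past, as in full-information estimation \cite{KM}, but the memory then grows with time. Online data selection has been proposed to reduce it \cite{OCS}.

This paper shows that, for the plant of \cite{GL} with noise added, a fixed finite memory does almost as well as the entire past. Assume a compact parameter set, an observable extended system, and a noise channel that reaches the imaginary-axis modes of the plant (Assumptions~1--3). Then:
\begin{enumerate}
\item[\emph{i})] One observer of finite order explains every record with at most $1+\varepsilon$ times the least possible noise, up to a small state offset. It needs no excitation, identifiability, bounded signals or known noise bound (Theorem~1).
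\item[\emph{ii})] Under noise of level $r$, its error is at most $\varepsilon r$ plus twice the error that any estimator can guarantee on the same record for level $(1+\varepsilon)r$ (Corollary~1).
\item[\emph{iii})] With finite excitation and identifiable parameters, the exponential convergence of \cite{GL} becomes exact recovery in finite time. For Lipschitz parametrizations with Lipschitz inverse, the error under noise is linear in its level (Corollary~2).
\item[\emph{iv})] No regular observer of finite order attains $\varepsilon=0$, even for a first-order plant (Theorem~2).
\end{enumerate}
I am not aware of an earlier result of type \emph{i}) or \emph{ii}) for a continuum of unknown state matrices.

Three tools are borrowed: the filters of \cite{Kr}, the treatment of initial conditions as parameters \cite{Or}, and the theorem of \emph{Chan} \cite{Ch} that the convex hull of a stream of points can be approximated in constant space (see also \cite{AHV}). The new step is the reduction of the observation problem to a stream of vectors of fixed dimension. The problem is nonconvex in the parameters, posed in continuous time and coupled across the whole past. The reduction is arranged so that each approximation error is proportional to the noise, however large the signals are.

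Below, $|\cdot|$ is the Euclidean or induced norm and $I_k=[k,k+1]$. For a signal $f$ on an interval $W$, put
\[
\|f\|_W=\max_{k\in\mathbb Z}\|f\|_{L^2(W\cap I_k)},\qquad \|f\|_t=\|f\|_{[0,t]} .
\]
In particular, $\|f\|_t\le r$ for all $t$ if $|f|\le r$. Two definitions will be needed.

\textbf{Definition 1.} \emph{A signal $f$ is finitely exciting, $f\in{\rm FE}$, on $[0,t_e]$ with level $\alpha>0$ if $\int_0^{t_e}ff\T d\tau\ge\alpha I$.}

\textbf{Definition 2.} \emph{A deterministic observer has order $N$ if it keeps a state in $\R^N$ which, together with the time and the subsequent measurements, determines all subsequent estimates. It is regular if, for every integer $k$ and every finite-dimensional affine family of smooth input-output records on $[0,k]$, its state at time $k$ is a continuous function of the record on a dense open subset of the family.}

Regularity prevents exact storage of many real numbers in one by interleaving their digits. Observers given by locally Lipschitz differential equations with global solutions are regular.

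\section{Problem Statement}

Consider the system
\begin{equation}\label{plant}
\begin{aligned}
\dot x&=A(\theta)x+B(\theta)u+D(\theta)\delta+E(\theta)w, & y&=C\T x+v,\\
\dot x_\delta&=\mathcal A_\delta x_\delta, & \delta&=h_\delta\T x_\delta .
\end{aligned}
\end{equation}
Here $x\in\R^n$ is the physical state, $x_\delta\in\R^{n_\delta}$ is the exosystem state, and $w\in\R^{n_w}$, $v\in\R$ are noises. The scalars $u$ and $y$ are measured. The constant parameter $\theta$ and the initial conditions are unknown. The signals $u,w,v$ are only assumed to be locally square integrable, and $u$ may be produced by feedback. The model of \cite{GL} is the case $w=0$, $v=0$. Put $n_e=n+n_\delta$ and
\[
x_e=\begin{bmatrix}x\\x_\delta\end{bmatrix},\qquad
A_e(\theta)=\begin{bmatrix}A(\theta)&D(\theta)h_\delta\T\\0&\mathcal A_\delta\end{bmatrix},\qquad
C_e=\begin{bmatrix}C\\0\end{bmatrix}.
\]

\textbf{Assumption 1.} \emph{The parameter belongs to a known compact set $\Theta\subset\R^{n_\theta}$, on which the known maps $A,B,D,E$ are continuous.}

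\textbf{Assumption 2.} \emph{$C$, $\mathcal A_\delta$ and $h_\delta$ are known, and $(C_e\T,A_e(\theta))$ is observable for every $\theta\in\Theta$.}

\textbf{Assumption 3.} \emph{${\rm rank}\,[\,sI-A(\theta)\;\;E(\theta)\,]=n$ whenever ${\rm Re}\,s=0$ and $\theta\in\Theta$.}

Assumption~2 is also made in \cite{GL}. It implies that $(C\T,A(\theta))$ is observable. Assumption~3 always holds for $E=I$. It holds for $E=0$, that is, for measurement noise alone, if $A(\theta)$ has no eigenvalue on the imaginary axis.

An \emph{explanation} of the record $(u,y)$ on $[0,t]$ is a tuple $(\theta',x_e',w',v')$, with $\theta'\in\Theta$ and $w',v'\in L^2$, that satisfies \eqref{plant} on $[0,t]$. Its \emph{level} is $\|(w',v')\|_t$. Let $r^*(t)$ be the infimum of the levels of all explanations. It depends only on the record and does not exceed the level of the actual noise.

\textbf{Goal.} Given $\varepsilon\in(0,1)$, find an observer of finite order with outputs $\hat\theta$ and $\hat x_e=\col(\hat x,\hat x_\delta)$ such that, for every record and every $t>0$, some explanation on $[0,t]$ satisfies
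\begin{equation}\label{goal}
\begin{gathered}
\|(w',v')\|_t\le(1+\varepsilon)r^*(t),\\
\theta'=\hat\theta(t),\qquad x_\delta'(t)=\hat x_\delta(t),\qquad |x'(t)-\hat x(t)|\le\varepsilon r^*(t).
\end{gathered}
\end{equation}

The errors are denoted by $\tilde\theta=\hat\theta-\theta$ and $\tilde x_e=\hat x_e-x_e$. The letter $c$ stands for constants that depend only on the known model, including $\Theta$. They may change from line to line, but never depend on the time, the record or the design parameters.

\section{Main Result}

The construction has three parts. A fixed filter first expresses the residual of every candidate model as a linear regression. The noise needed to produce that residual is then evaluated on overlapping windows, and the results are compressed into a fixed memory. Finally, the candidate with the smallest stored cost is selected.

\subsection{Parametrization}

Let $L(\theta)$ be the unique vector for which $A_L=A-LC\T$ has characteristic polynomial $(s+1)^n$. It is continuous by Ackermann's formula. The matrix $R=A_L+I$ is nilpotent, and $\bar A=A_e-\col(L,0)C_e\T$ has the known characteristic polynomial $(s+1)^n\chi_\delta(s)$, where $\chi_\delta(s)=\det(sI-\mathcal A_\delta)$.

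With $y_0=y$, $u_0=u$ and zero initial conditions, introduce the filters
\begin{equation}\label{filters}
\dot y_j=-y_j+y_{j-1},\qquad \dot u_j=-u_j+u_{j-1},\qquad j=1,\dots,n .
\end{equation}
Let $g_1,\dots,g_{n_e}$ solve $(s+1)^n\chi_\delta(s)g=0$, where $s=d/dt$, with $[g_i^{(j-1)}(0)]_{i,j}=I$. They are generated by one known linear system of order $n_e$. Define
\[
\varphi_0=\col(y_1,\dots,y_n,u_1,\dots,u_n,g_1,\dots,g_{n_e}),\qquad
\varphi=\col(y,\varphi_0)\in\R^d,\qquad d=2n+n_e+1 .
\]
For a candidate $p=(\theta,x_{e0})\in\Theta\times\R^{n_e}$, put
\begin{equation}\label{z}
z_e(t;p)=\sum_{i=1}^{n_e}g_i(t)\bar A^{i-1}x_{e0}
+\col\Big(\sum_{j=1}^nR^{j-1}\big(Ly_j(t)+Bu_j(t)\big),\,0\Big).
\end{equation}
Its residual is
\begin{equation}\label{res}
e_p=y-C_e\T z_e(\cdot;p)=\eta(p)\T\varphi,\qquad
\eta(p)=\col\big(1,-\eta_1(\theta),-\mathcal O(\theta)x_{e0}\big).
\end{equation}
Here $\eta_1$ lists the numbers $C\T R^{j-1}L$ and $C\T R^{j-1}B$, and $\mathcal O$ is the observability matrix of $(C_e\T,\bar A)$. It is invertible because output injection preserves observability.

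\textbf{Lemma 1.} \emph{Under Assumptions 1--3, the following hold on every interval $[0,t]$.}

\emph{a) If $p=(\theta,x_{e0})$, $w\in L^2$ and}
\begin{equation}\label{xi}
\dot\xi=A(\theta)\xi+E(\theta)w-L(\theta)e_p,\qquad v=e_p-C\T\xi,
\end{equation}
\emph{then $(\theta,\,z_e(\cdot;p)+\col(\xi,0),\,w,\,v)$ is an explanation.}

\emph{b) Every explanation has this form, with $p$ consisting of its parameter and initial state and with $\xi(0)=0$. If its level is $r$, then $\sup|\xi|+\|\dot\xi\|_t+\|e_p\|_t\le cr$.}

\emph{c) For every $\theta\in\Theta$ and $f\in L^2$ there are $\xi_c,w_c$ with $\dot\xi_c=A(\theta)\xi_c+E(\theta)w_c+f$ and $\sup|\xi_c|+\|w_c\|_t\le c\|f\|_t$.}

\emph{Lemma 1 is proved in Appendix A.}

\subsection{Compression of the Record}

Fix an integer $m\ge16$ and put $\gamma=m^{-1/2}$. Cover $\Theta$ by closed subsets $\Theta_1,\dots,\Theta_M$, and choose matrices $A_i,L_i,E_i$, so that
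\begin{equation}\label{grid}
|A(\theta)-A_i|,\ |L(\theta)-L_i|,\ |E(\theta)-E_i|\le\gamma^2\qquad(\theta\in\Theta_i).
\end{equation}
Covering the bounded range of $(A,L,E)$ by balls gives $M\le cm^{n(n+1+n_w)}$. The rounded matrices will be used only in \eqref{xi}, whose signals are of the size of the noise. The vector $\eta(p)$, which multiplies the measured signals, is never rounded. This is the difference from a bank of observers on a parameter grid.

Extend $\varphi$ by zero to negative times. At time $t$, split $(-\infty,t]$ into \emph{cells} at the multiples of $1/m$, and let $\Pi$ replace a signal by its mean on each cell. The \emph{windows} are
\[
W_j=[(j-1)m,(j+1)m]\cap(-\infty,t],\qquad j\ge0,\quad (j-1)m<t .
\]
A window is \emph{finished} if $(j+1)m\le t$ and \emph{current} otherwise. At most two windows are current. The functions $\lambda_j(\tau)=\max\{0,1-|\tau/m-j|\}$ sum to one on $[0,t]$.

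For $\eta\in\R^d$ and $e=\eta\T\varphi$, define
\begin{equation}\label{F}
\begin{aligned}
F_{ij}(\eta)=\min_{\xi,\omega}\Big\{&\|(\omega,\,e-C\T\Pi\xi)\|_{W_j}
+\gamma^{-1}\|\dot\xi-A_i\xi-E_i\omega+L_i\Pi e\|_{W_j}\\
&+\gamma\big(\|e\|_{W_j}+\|\xi\|_{W_j}+\|\dot\xi\|_{W_j}\big)\Big\},
\end{aligned}
\end{equation}
where $\xi:W_j\to\R^n$ is continuous and affine on each cell, and $\omega:W_j\to\R^{n_w}$ is constant on each cell. This is a coercive convex problem in finitely many variables, so the minimum exists. The objective is a seminorm in $(\eta,\xi,\omega)$. Hence $F_{ij}$ is a seminorm on $\R^d$, and
\begin{equation}\label{Flow}
F_{ij}(\eta)\ge\gamma\|e\|_{W_j},\qquad F_{ij}(\eta)=0\ \text{ if }e=0\text{ on }W_j .
\end{equation}
Expanding the squares shows that $F_{ij}$ depends on the record only through the integrals of $\varphi$ over the cells of $W_j$ and of $\varphi\varphi\T$ over the sets $W_j\cap I_k$. The observer stores these $O(m^2)$ numbers for the current windows.

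Finished windows are handled by the following variant of the result of \cite{Ch}. A proof, based on the doubling idea of that paper, is included to obtain the form needed here.

\textbf{Lemma 2.} \emph{For $0<\gamma\le1$ there is a semialgebraic update rule, called a sketch, with at most $c_d\gamma^{-2d}$ real variables, where $c_d$ depends only on $d$. After it has read any vectors $q_1,\dots,q_k\in\R^d$, its variables describe a finite set $S$ such that}
\[
\Big|\max_{q\in S}\eta\T q-\max_{l\le k}\eta\T q_l\Big|\le\gamma\max_{l\le k}|\eta\T q_l|\qquad\text{\emph{for all }}\eta\in\R^d .
\]

\emph{Lemma 2 is proved in Appendix B.}

The observer runs one sketch $S_i$ for each $i$. The seminorm $F_{ij}$ is the support function of the symmetric compact convex set $Q_{ij}=\{q:\eta\T q\le F_{ij}(\eta)\ \forall\eta\}$. By the usual volume argument in its linear span, $Q_{ij}$ is covered by at most $(3/\gamma)^d$ translates of $\gamma Q_{ij}$ with centers in $Q_{ij}$. When $W_j$ finishes, such centers are passed to $S_i$, and the integrals that are no longer needed are erased.

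Each center satisfies $|\eta\T q|\le F_{ij}(\eta)$, and for each $\eta$ some center satisfies $\eta\T q\ge(1-\gamma)F_{ij}(\eta)$. Let $J_i(\eta)$ be the largest of the numbers $\eta\T q$, $q\in S_i$, and $F_{ij}(\eta)$, $W_j$ current. This function is determined by the stored variables. By Lemma~2,
\begin{equation}\label{J}
(1-2\gamma)\max_jF_{ij}(\eta)\le J_i(\eta)\le(1+\gamma)\max_jF_{ij}(\eta),
\end{equation}
where $j$ ranges over all windows, including the finished ones.

\subsection{Identification and Observation}

At time $t>0$, choose
\begin{equation}\label{law}
(\hat\imath,\hat p)\in\arg\min\big\{J_i(\eta(p)):\ 1\le i\le M,\ p\in\Theta_i\times\R^{n_e}\big\}.
\end{equation}
Let $\hat\theta(t)$ be the first component of $\hat p$. With $\xi_j$ a minimizer in \eqref{F} for $i=\hat\imath$ and $\eta=\eta(\hat p)$, set
\begin{equation}\label{obs}
\hat x_e(t)=z_e(t;\hat p)+\col\Big(\sum_{W_j\ \rm current}\lambda_j(t)\xi_j(t),\,0\Big).
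\end{equation}
Ties are resolved by any fixed rule.

\textbf{Theorem 1.} \emph{Let Assumptions 1--3 hold. There is a constant $c_0\ge16$, depending only on the model, with the following property. For every $\varepsilon\in(0,1)$ and $m=\lceil c_0\varepsilon^{-2}\rceil$, the minimum in \eqref{law} exists and the observer \eqref{filters}--\eqref{obs} achieves \eqref{goal} for every locally square integrable record and every $t>0$. Its order is at most}
\[
c\,\varepsilon^{-2\left(d+n(n+1+n_w)\right)},
\]
\emph{and the centers can be chosen so that it is regular.}

\emph{Theorem 1 is proved in Appendix C.}

The factor-two argument of set-membership theory \cite{MV} now compares the observer with every competitor.

\textbf{Corollary 1.} \emph{In the setting of Theorem 1, let the actual noise have level at most $r$ on $[0,t]$. Suppose that another estimator, which may know $r$ and store the whole record, returns values within $\beta_\theta$ of $\theta'$ and within $\beta_x$ of $x_e'(t)$ for every explanation of this record of level at most $(1+\varepsilon)r$. Then}
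\[
|\tilde\theta(t)|\le2\beta_\theta,\qquad |\tilde x_e(t)|\le2\beta_x+\varepsilon r .
\]

Indeed, $r^*(t)\le r$, so both the actual trajectory and the explanation in \eqref{goal} have level at most $(1+\varepsilon)r$. The bounds follow from the triangle inequality.

To return to the setting of \cite{GL}, let $\psi(\theta)$ be the vector of canonical parameters, that is, the coefficients of $\det(sI-A)$ and $C\T\adj(sI-A)B$. Put
\[
\sigma(t)=\min_{|a|=1}\|a\T\varphi_0\|_t .
\]
This function is nondecreasing. If $\varphi_0\in{\rm FE}$ on $[0,t_e]$ with level $\alpha$, then $\sigma(t)\ge\sqrt{\alpha/\lceil t_e\rceil}$ for $t\ge t_e$.

\textbf{Corollary 2.} \emph{In the setting of Theorem 1, let $\psi$ be injective on $\Theta$ and $\varphi_0\in{\rm FE}$ on $[0,t_e]$.}

\emph{a) If $w=0$ and $v=0$, then $\tilde\theta(t)=0$ and $\tilde x_e(t)=0$ for all $t\ge t_e$. This remains true for an arbitrary set $\Theta$ under Assumption 2 alone, if one takes $M=1$, $\Theta_1=\Theta$, $m=16$ and any $A_1,L_1,E_1$.}

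\emph{b) Suppose that $A,B,D$ are Lipschitz on $\Theta$ and $\psi^{-1}$ is Lipschitz on $\psi(\Theta)$. Then, with $r=\|(w,v)\|_t$, for all $t\ge t_e$,}
\begin{equation}\label{lip}
|\tilde\theta(t)|\le\frac{cr}{\sigma(t)},\qquad
|\tilde x_e(t)|\le cr\Big(1+\frac{(1+|x_e(0)|)\,|\varphi_0(t)|}{\sigma(t)}\Big).
\end{equation}

\emph{Corollary 2 is proved in Appendix D.}

\textbf{Remark 1.} Part a) strengthens Theorem~1 of \cite{GL}. Hypothesis~1 of that paper implies that $\psi$ is injective. The matrices and the observer gain estimated there are known functions of $\theta$, so they are also recovered exactly. No threshold depending on the excitation level has to be chosen.

The two excitation conditions are related as follows. Suppose that $\varphi_0\notin{\rm FE}$ on $[0,t_e]$, so that a nontrivial combination of its entries vanishes there. The $g_i$ are linearly independent. Applying $(s+1)^n\chi_\delta(s)$ therefore gives
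\[
\chi_\delta(s)\,[P_1(s)y+P_2(s)u]=0\quad\text{on }(0,t_e)
\]
in the sense of distributions, for polynomials $(P_1,P_2)\ne0$ of degree less than $n$. The regressor of \cite{GL} is obtained from $s^ky$ and $s^ku$, $k<n$, by one stable filter with numerator $s\chi_\delta(s)$. A nontrivial combination of its entries is thus a free transient of that filter. Lemma~1 of \cite{GL} treats such transients as zero. With the same convention, the excitation condition of \cite{GL} implies $\varphi_0\in{\rm FE}$. No transient is neglected in the present results.

The last result shows that $\varepsilon$ cannot be removed from Theorem~1.

\textbf{Theorem 2.} \emph{Consider the system}
\begin{equation}\label{scalar}
\dot x=\theta u+\delta+w,\qquad \dot\delta=0,\qquad y=x+v,\qquad \Theta=[0,1],
\end{equation}
\emph{which satisfies Assumptions 1--3. For every regular observer of finite order there are a smooth record and a time $t$ such that $\hat\theta(t)$ is not the parameter of any explanation of level $r^*(t)$.}

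\emph{Theorem 2 is proved in Appendix E.}

\section{Example}

The assumptions are checked here analytically for the plant studied in \cite{GL}; no simulation is reported. That plant has
\[
A=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\\theta_3\end{bmatrix},\quad
D=\begin{bmatrix}\theta_1\theta_2\\0\\0\end{bmatrix},\quad
C=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
Let $\Theta$ be any compact set on which $\theta_1\theta_2\theta_3\ne0$, and let $(h_\delta\T,\mathcal A_\delta)$ be any known observable pair. Take $E=D$, so that $w$ is the part of the disturbance that the exosystem does not describe.

If $u,w,v$ and $y$ vanish identically, the equations give in turn $x_3=0$, $x_2=0$, $x_1=0$, $\delta=0$ and $x_\delta=0$. This proves Assumption~2. The matrix $[D\ AD\ A^2D]$ is triangular with diagonal entries $\theta_1\theta_2$, $-\theta_1\theta_2^2$ and $\theta_1\theta_2^2\theta_3$. Hence $(A,E)$ is controllable and Assumption~3 holds. Theorem~1 and Corollary~1 therefore apply for every input.

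The nonconstant canonical parameters are
\[
\psi_1=\theta_2(\theta_1+\theta_2+\theta_3),\qquad \psi_2=\theta_3,\qquad \psi_3=\theta_2\theta_3(\theta_1+\theta_2),
\]
and they are inverted by
\[
\theta_3=\psi_2,\qquad \theta_2=\frac{\psi_1\psi_2-\psi_3}{\psi_2^2},\qquad \theta_1=\frac{\psi_3}{\theta_2\theta_3}-\theta_2 .
\]
This inverse is smooth near the compact set $\psi(\Theta)$ and so is Lipschitz on it. Both parts of Corollary~2 apply as soon as $\varphi_0\in{\rm FE}$. The observer itself does not use the inversion formulas.

\section{Conclusion}

Under Assumptions 1--3, an adaptive observer of finite order can explain the entire record of an overparametrized linear system with nearly the least possible noise. Compared with \cite{GL}, it (\emph{i}) tolerates process and measurement noise of unknown level, (\emph{ii}) is near-optimal in the sense of Corollary~1 at all times and without excitation, and (\emph{iii}) is exact in finite time when the parameters are identifiable and the record is noise-free and finitely exciting. A regular observer of finite order cannot in general attain the least noise level exactly.

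The result concerns memory and accuracy, and does not address computation time. The exponent in the order bound grows with the dimension of the plant, and \eqref{law} is in general a nonconvex problem in $\theta$. The smallest order needed for a given $\varepsilon$ remains open.

\appendices
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Lemma 1}

By the Cayley--Hamilton theorem, $e^{\bar At}=\sum_ig_i(t)\bar A^{i-1}$. Since $R^n=0$, also $(sI-A_L)^{-1}=\sum_{j=1}^nR^{j-1}(s+1)^{-j}$. Hence \eqref{z} solves $\dot z_e=\bar Az_e+\col(Ly+Bu,0)$ with $z_e(0)=x_{e0}$. For $z_e=\col(z,z_\delta)$ this reads
\begin{equation}\label{zdot}
\dot z=Az+Bu+Dh_\delta\T z_\delta+Le_p,\qquad \dot z_\delta=\mathcal A_\delta z_\delta .
\end{equation}
Adding \eqref{xi} to \eqref{zdot} proves a).

The other two parts use one estimate. Let $f$ vanish outside $[0,t]$ and let $|\mathcal G(\tau)|\le Ke^{-a|\tau|}$ with $a>0$. Since $\int_{I_k}|f|\le\|f\|_t$ for every $k$, summing a geometric series gives
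\begin{equation}\label{conv}
\sup|\mathcal G*f|\le K\Big(1+\frac{2}{1-e^{-a}}\Big)\|f\|_t .
\end{equation}

For b), take an explanation and let $p$ consist of its parameter and initial state. Its exosystem state is then $z_\delta$. Subtracting \eqref{zdot} from \eqref{plant} shows that $\xi=x-z$ satisfies \eqref{xi} and $\xi(0)=0$. Substituting $e_p=v+C\T\xi$ gives $\dot\xi=A_L\xi+Ew-Lv$. We have $e^{A_L\tau}=e^{-\tau}\sum_{j<n}R^j\tau^j/j!$, so $|e^{A_L\tau}|\le ce^{-\tau/2}$ for $\tau\ge0$, uniformly on $\Theta$. By \eqref{conv}, $\sup|\xi|\le cr$. The bounds on $e_p$ and $\dot\xi$ follow from their equations.

For c), fix $\theta_0\in\Theta$. By Assumption~3 and pole placement on the controllable part, there is a matrix $K_0$ such that $A(\theta_0)+E(\theta_0)K_0$ has no eigenvalue on the imaginary axis. The same holds for $A(\theta)+E(\theta)K_0$ with $\theta$ near $\theta_0$. The decaying Green's function $\mathcal G$ of this matrix is given by contour integrals around the stable and unstable parts of its spectrum. The contours can be kept fixed near $\theta_0$, so $|\mathcal G(\tau)|\le Ke^{-a|\tau|}$ uniformly on a neighborhood of $\theta_0$. Take $\xi_c=\mathcal G*f$ and $w_c=K_0\xi_c$, and apply \eqref{conv}. Finitely many such neighborhoods cover $\Theta$. \hfill$\blacksquare$

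\section{Proof of Lemma 2}

The proof is by induction on $d$. For $d=0$ it suffices to store whether a vector has been read. Let $d\ge1$ and $\kappa=\gamma/7$. Write $q^1$ for the first coordinate of $q$. A \emph{subsketch} is a sketch of accuracy $\kappa$ on the hyperplane $q^1=0$.

\emph{The rule.} Keep a pivot $\pi$, initially zero, and one subsketch called the archive. A vector $q$ with $|q^1|>2|\pi^1|$ opens a new epoch and becomes the pivot. Vectors that precede the first epoch have $q^1=0$ and go to the archive.

Each vector of an epoch with pivot $\pi$ can be written as $q=a\pi+q'$, where $|a|\le2$ and $q'$ lies in the hyperplane. Round $a$ toward zero to $\bar a\in\kappa\mathbb Z$, and pass $q'$ to a subsketch attached to this epoch and this value $\bar a$. The \emph{list} of the epoch consists of all vectors $\bar a\pi+q''$, with $q''$ in the set of the subsketch attached to $\bar a$.

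Only the last $\ell$ epochs are kept, where $\ell$ is the least integer with $2^{1-\ell}\le\kappa$. When a new pivot $\pi$ forces an epoch out, each vector $q$ of its list is replaced by $q-(q^1/\pi^1)\pi$ and passed to the archive. The set $S$ is the union of the kept lists and the set of the archive.

\emph{The error.} Fix $\eta$ and put $\nu=\max_{l\le k}|\eta\T q_l|$. Pivots belong to the stream, so $|\eta\T\pi|\le\nu$ and $|\eta\T q'|\le3\nu$. Rounding changes $\eta\T q$ by at most $\kappa\nu$, and a subsketch adds an error of at most $3\kappa\nu$. The maxima of $\eta\T q$ over an epoch and over its list thus differ by at most $4\kappa\nu$. Applying this also to $-\eta$ gives $|\eta\T q|\le(1+4\kappa)\nu$ on every list.

When an epoch is forced out, $|\pi^1|$ has more than doubled $\ell$ times since that epoch began. Hence $|q^1|\le2^{1-\ell}|\pi^1|\le\kappa|\pi^1|$ on its list, and the replacement changes $\eta\T q$ by at most $\kappa\nu$. All inputs of the archive therefore satisfy $|\eta\T q|\le(1+5\kappa)\nu\le2\nu$, so the archive adds an error of at most $2\kappa\nu$. Taking a maximum over several groups does not add their errors. The total error is at most $7\kappa\nu=\gamma\nu$.

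\emph{The size.} The rule keeps $\ell$ pivots and at most $1+\ell(1+4/\kappa)=O(\gamma^{-2})$ subsketches, which gives $c_d\gamma^{-2d}$ variables. One update consists of a bounded number of arithmetic operations and comparisons, so it is semialgebraic. \hfill$\blacksquare$

\section{Proof of Theorem 1}

Fix a record and $t>0$. Two elementary facts will be used. First, $\Pi$ is an orthogonal projection on each $L^2(I_k\cap(-\infty,t])$, so neither $\Pi$ nor $I-\Pi$ increases the norms. Second, let $\xi$ be absolutely continuous with $\dot\xi\in L^2$, and suppose that on each cell two functions $f_1,f_2$ take values in the convex hull of the values of $\xi$ on that cell. Then
\begin{equation}\label{poin}
\|f_1-f_2\|\le\gamma^2\|\dot\xi\|
\end{equation}
on every window and on $[0,t]$. Indeed, a cell has length at most $\gamma^2$, so the hull has diameter at most $\gamma\|\dot\xi\|_{L^2({\rm cell})}$. Squaring, integrating and summing over cells gives \eqref{poin}.

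\emph{Step 1: the minimum exists.} The function $J_i(\eta(p))$ is continuous in $p$. By \eqref{Flow} and \eqref{J} it is at least $\frac\gamma2\|e_p\|_t$. Moreover,
\[
e_p(\tau)=e_{(\theta,0)}(\tau)-C_e\T e^{\bar A\tau}x_{e0}.
\]
The observability Gramian of $(C_e\T,\bar A)$ on $[0,\min\{t,1\}]$ is positive definite and continuous on $\Theta$. So $\|e_p\|_t\to\infty$ as $|x_{e0}|\to\infty$, uniformly in $\theta$. Since the $\Theta_i$ are compact, the minimum in \eqref{law} is attained. Put
\[
\mu=\max_jF_{\hat\imath j}(\eta(\hat p)).
\]

\emph{Step 2: $\mu\le(1+c\gamma)r^*(t)$.} Take any explanation, of level $r$, and let $p,\xi,w,v$ be as in Lemma~1b). Write $e=e_p$. Since $\xi(0)=0$, equation \eqref{xi} remains valid when all signals are extended by zero to negative times. Choose $i$ such that $\Theta_i$ contains the parameter of the explanation.

Let $\xi^\circ$ be the piecewise affine interpolant of $\xi$ at the ends of the cells, and let $\omega=\Pi w$. Then
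\[
\dot\xi^\circ=\Pi\dot\xi=A\Pi\xi+E\omega-L\Pi e .
\]
Substitute $(\xi^\circ,\omega)$ into \eqref{F}. By \eqref{poin} and Lemma~1b), the first term is at most
\[
\|(\Pi w,v)\|_{W_j}+|C|\,\|\xi-\Pi\xi^\circ\|_{W_j}\le r+c\gamma^2r .
\]
The signal in the second term equals
\[
A(\Pi\xi-\xi^\circ)+(A-A_i)\xi^\circ+(E-E_i)\omega-(L-L_i)\Pi e .
\]
By \eqref{grid} and \eqref{poin} its norm is at most $c\gamma^2r$, so that term is at most $c\gamma r$. The third term is at most $c\gamma r$ by Lemma~1b). Thus $F_{ij}(\eta(p))\le(1+c\gamma)r$ for every $j$. By \eqref{J} and \eqref{law},
\[
(1-2\gamma)\mu\le J_{\hat\imath}(\eta(\hat p))\le J_i(\eta(p))\le(1+\gamma)(1+c\gamma)r .
\]
Since $\gamma\le1/4$, taking the infimum over explanations proves the claim.

\emph{Step 3: an explanation is assembled from the windows.} Now let $i=\hat\imath$ and $e=e_{\hat p}$, and evaluate $A,L,E$ at $\hat\theta(t)$. For every window take a minimizer $(\xi_j,\omega_j)$ in \eqref{F}, using those of \eqref{obs} for the current windows. The minimizers for finished windows are needed only in this proof. Put
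\[
v_j=e-C\T\Pi\xi_j,\qquad \Delta_j=\dot\xi_j-A_i\xi_j-E_i\omega_j+L_i\Pi e .
\]
By the definition of $\mu$,
\begin{equation}\label{bounds}
\|(\omega_j,v_j)\|_{W_j}\le\mu,\qquad \|\Delta_j\|_{W_j}\le\gamma\mu,\qquad
\|e\|_{W_j}+\|\xi_j\|_{W_j}+\|\dot\xi_j\|_{W_j}\le\mu/\gamma .
\end{equation}
The function $\rho(\tau)=\int_0^\tau(e-\Pi e)$ vanishes at the ends of all cells, and in particular at $t$. So \eqref{poin}, applied to $\rho$ and $0$, gives $\|\rho\|_t\le\gamma^2\|e\|_t\le\gamma\mu$. On $[0,t]$ define
\[
\xi=\sum_j\lambda_j\xi_j-L\rho,\qquad w=\sum_j\lambda_j\omega_j,\qquad f=\dot\xi-A\xi-Ew+Le .
\]
Using $\sum_j\lambda_j=1$, one finds
\begin{align}
f&=\sum_j\dot\lambda_j\xi_j+AL\rho+\sum_j\lambda_j\big[\Delta_j+(A_i-A)\xi_j+(E_i-E)\omega_j+(L-L_i)\Pi e\big],\label{f}\\
e-C\T\xi&=\sum_j\lambda_jv_j+C\T\Big[\sum_j\lambda_j(\Pi\xi_j-\xi_j)+L\rho\Big].\label{v}
\end{align}
On each $I_k$ at most two of the $\lambda_j$ are nonzero, and $|\dot\lambda_j|\le\gamma^2$. By \eqref{grid}, \eqref{poin} and \eqref{bounds}, both $f$ and the bracket in \eqref{v} therefore have norm at most $c\gamma\mu$. Also $\sum_j\max_{I_k}\lambda_j\le1+\gamma^2$, so the triangle inequality on each $I_k\cap[0,t]$ gives $\|\sum_j\lambda_j(\omega_j,v_j)\|_t\le(1+\gamma^2)\mu$. Consequently,
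\[
\|(w,\,e-C\T\xi)\|_t\le(1+c\gamma)\mu,\qquad \|f\|_t\le c\gamma\mu .
\]

Apply Lemma~1c) to $f$. The pair $(\xi-\xi_c,\,w-w_c)$ satisfies the differential equation in \eqref{xi} exactly. By Lemma~1a) it defines an explanation with parameter $\hat\theta(t)$ and level at most $(1+c\gamma)\mu$. Since $\rho(t)=0$ and $\lambda_j(t)=0$ for finished windows, its state at time $t$ is
\[
\hat x_e(t)-\col(\xi_c(t),0),\qquad |\xi_c(t)|\le c\gamma\mu .
\]
Together with Step~2, this gives \eqref{goal} with $c\gamma$ in place of $\varepsilon$. It remains to take $c_0=\max\{16,c^2\}$.

\emph{Step 4: order and regularity.} The state consists of $d-1$ filter variables, $O(m^2)$ integrals and $M$ sketches with $O(m^d)$ variables each. Since $d>2$, the total is $O(m^{d+n(n+1+n_w)})$, as claimed.

For regularity, three standard facts are used \cite{vdD}. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\R^l$ is continuous on a dense open set.

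By the first fact, $F_{ij}(\eta)$ for a finished window is a semialgebraic function of $\eta$ and the stored integrals. By the first two, its $\lfloor(3/\gamma)^d\rfloor$ centers, with repetitions allowed, can be chosen as a semialgebraic function of those integrals. On a finite-dimensional affine family of records, the filter variables and the integrals are polynomials in the coordinates of the family. Only finitely many updates occur by time $k$. Hence the state at that time is a semialgebraic function of these coordinates, and the third fact applies. \hfill$\blacksquare$

\section{Proof of Corollary 2}

Since $A=A_L+LC\T$, the formulas for the determinant and inverse of a rank-one update give
\begin{align*}
\det(sI-A)&=(s+1)^n-\sum_{j=1}^nC\T R^{j-1}L\,(s+1)^{n-j},\\
C\T\adj(sI-A)B&=\sum_{j=1}^nC\T R^{j-1}B\,(s+1)^{n-j}.
\end{align*}
So $\psi(\theta)$ is a fixed affine function of $\eta_1(\theta)$. Let $p=(\theta,x_e(0))$ be the true candidate. The first entry of $\eta(p')-\eta(p)$ is zero for every $p'$, and therefore
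\begin{equation}\label{sig}
\sigma(t)\,|\eta(p')-\eta(p)|\le\|e_{p'}\|_t+\|e_p\|_t .
\end{equation}

a) Relations \eqref{Flow} and \eqref{J} do not use Assumptions 1 and 3 or the condition \eqref{grid}. Without noise, $x_e=z_e(\cdot;p)$ and $e_p=0$. Hence the minimum in \eqref{law} is zero and is attained. For every minimizer, $e_{\hat p}=0$ on $[0,t]$ and all $\xi_j$ in \eqref{obs} vanish. For $t\ge t_e$, \eqref{sig} gives $\eta(\hat p)=\eta(p)$. Injectivity of $\psi$ yields $\hat\theta(t)=\theta$, and invertibility of $\mathcal O(\theta)$ yields $\hat p=p$. So $\hat x_e(t)=x_e(t)$.

b) The explanation in \eqref{goal} has level at most $2r$. Let $p'=(\hat\theta(t),x_{e0}')$ consist of its parameter and initial state. Lemma~1b) and \eqref{sig} give $|\eta(p')-\eta(p)|\le cr/\sigma(t)$. The first bound in \eqref{lip} follows because $\psi^{-1}$ is Lipschitz.

The matrices $L,R,\bar A,\mathcal O$ are smooth functions of $(A,D)$ near the compact range of $(A,D)$. They are therefore Lipschitz on $\Theta$, and $\mathcal O^{-1}$ is bounded there. The identity
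\[
\mathcal O(\hat\theta)\big(x_{e0}'-x_e(0)\big)=\big[\mathcal O(\hat\theta)x_{e0}'-\mathcal O(\theta)x_e(0)\big]+\big[\mathcal O(\theta)-\mathcal O(\hat\theta)\big]x_e(0)
\]
then gives $|x_{e0}'-x_e(0)|\le c(1+|x_e(0)|)\,r/\sigma(t)$. By \eqref{z},
\[
|z_e(t;p')-z_e(t;p)|\le c(1+|x_e(0)|)\,|\varphi_0(t)|\,r/\sigma(t).
\]
Finally, Lemma~1b) and \eqref{goal} give $|x_e(t)-z_e(t;p)|\le cr$ and $|\hat x_e(t)-z_e(t;p')|\le cr$. This proves the second bound. \hfill$\blacksquare$

\section{Proof of Theorem 2}

\emph{A family of records.} Take a smooth function $\zeta$ with compact support in $(0,1)$ and $\int(\dot\zeta^2+\ddot\zeta^2)=1$, and extend it with period one. For numbers $a_k,b_k$, consider the smooth record
\[
y=a_k(\zeta-\ddot\zeta),\qquad u=b_k\frac{d}{d\tau}(\zeta-\ddot\zeta)\qquad\text{on }I_k .
\]
Take an explanation with parameter $\theta$, and put $\bar x=x-\theta\int_0^\tau u$ and $\vartheta_k=a_k-\theta b_k$. On $I_k$,
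\[
w=\dot{\bar x}-\delta,\qquad v=\vartheta_k(\zeta-\ddot\zeta)-\bar x .
\]
Since $\delta$ is constant, integration by parts gives $\int_{I_k}(w\dot\zeta-v\ddot\zeta)=\vartheta_k$. By the Cauchy--Schwarz inequality, $\|(w,v)\|_{L^2(I_k)}\ge|\vartheta_k|$. Equality holds for all $k$ at once if $\delta=0$ and $\bar x=\vartheta_k\zeta$ on $I_k$. Thus, at an integer time $t$, the least level of an explanation with parameter $\theta$ is the convex function
\begin{equation}\label{cost}
\max_{0\le k<t}|a_k-\theta b_k| .
\end{equation}

\emph{Two records with the same observer state.} Let the observer have order $N$. For $k=0,\dots,N$, put $\theta_k=(k+1)/(N+2)$, $b_k=4-2\theta_k>0$ and $a_k^0=4-\theta_k^2$. Then
\[
a_k^0-\theta b_k=(2-\theta)^2-(\theta-\theta_k)^2>0\qquad\text{on }[0,1],
\]
and at $\theta=\theta_k$ the $k$th of these functions is strictly the largest. Both properties persist for all $a=(a_0,\dots,a_N)$ in an open neighborhood of $a^0$ in $\R^{N+1}$.

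By regularity, the observer state at time $N+1$ is a continuous function of $a$ on some closed ball in that neighborhood. By the Borsuk--Ulam theorem, two distinct points $a,a'$ of its boundary produce the same state. Choose $k$ with $a_k\ne a_k'$.

\emph{A continuation that separates them.} Continue both records on $I_{N+1}$ with $b_{N+1}=-1$ and $a_{N+1}=a_k-\theta_kb_k-\theta_k$. The new term in \eqref{cost} is
\[
|a_k-\theta_kb_k+(\theta-\theta_k)| .
\]
Near $\theta_k$, the function \eqref{cost} for either record is the maximum of this term, which has slope $1$, and of the $k$th term, which has slope $-b_k<0$.

For the record $a$, the two terms are equal at $\theta_k$. So $\theta_k$ is a strict local minimizer and, by convexity, the only minimizer. For the record $a'$, they differ at $\theta_k$. So \eqref{cost} has nonzero slope at this interior point of $[0,1]$, and $\theta_k$ is not a minimizer. The observer returns the same $\hat\theta(N+2)$ for both records, and this value fails to minimize \eqref{cost} for at least one of them. \hfill$\blacksquare$

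\end{document}
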